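# Local Linear Attention on the Sphere: Fourth-Order Accuracy and Exact Rates for Test-Time Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Linear Attention (LLA) is supported by a separation theorem of Zuo et al. (2025). On a $d$-dimensional domain with boundary, its integrated risk is $O(n^{-4/(d+4)})$, against $n^{-3/(d+3)}$ for Softmax Attention. We show that LLA converges polynomially faster on smooth targets once its keys are normalized. First, we prove the rate $n^{-4/(d+4)}$ in expectation for every bounded key distribution. Next, for keys on the $d$-dimensional sphere, we improve it to $n^{-5/(d+5)}$ on domains with boundary and to $n^{-8/(d+8)}$ for smooth key distributions. Finally, we determine the exact worst-case rates for target smoothness $\beta$ and key smoothness $\gamma$. They are $n^{-2\alpha/(2\alpha+d)}$, with $\alpha=\min\{\beta,1+\gamma,2\}$ for Softmax Attention and $\alpha=\min\{\beta,2+\gamma,4\}$ for LLA. The lower bounds cover every bandwidth and every value-independent affine correction of the softmax weights. Adding one coordinate to the keys transfers the faster rate to Euclidean domains.

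## 1 Introduction

Test-time regression treats an attention head as an estimator fitted to the key-value pairs in its context (Wang et al., 2025). Softmax Attention fits a local constant. The Local Linear Attention of Zuo et al. (2025) fits a local affine function. Their Proposition 2.2 compares the two on a smooth bounded domain in $\mathbb R^d$. If the target has a sufficiently large normal derivative, the local constant estimator has risk $\Omega(n^{-3/(d+3)})$, while the local linear estimator has risk $O(n^{-4/(d+4)})$. The analysis uses a compactly supported kernel, no ridge penalty, and expansions that hold in probability.

On a flat domain, a smoother target does not in general improve the second rate, because the leading bias is a multiple of $h^2\Delta f$ at bandwidth $h$. However, the exact identification of softmax weights with a radial kernel uses QK normalization, which puts the keys on a sphere. This leads to the question we study: *what is the risk of LLA when its keys are normalized?*

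The answer rests on the identity $\|y-x\|^2=2-2x^\top y$ for unit vectors. On the sphere, squared distance to the query is an affine function of the key, so LLA also fits the term responsible for its leading bias. We obtain three results.

- **Faster rates.** We prove a finite-sample bound for LLA with the exponential kernel and a fixed ridge penalty. It reaches $n^{-8/(d+8)}$ and needs no upper or lower bound on the key density (Propositions 2.1 and 2.2).
- **Matching lower bounds.** We find the exact worst-case rate of both mechanisms at each level of target and key smoothness. LLA is rate-optimal among all value-independent affine corrections of softmax weights (Theorem 2.3).
- **A wider separation on Euclidean domains.** After keys are extended by one coordinate and normalized, LLA has risk $o(n^{-4/(d+4)})$ for every $C^2$ target and $O(n^{-5/(d+5)})$ for every $C^{5/2}$ target. Softmax Attention stays at $n^{-3/(d+3)}$ unless the normal derivative vanishes identically (Proposition 2.4).

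### 1.1 Related Works

**Attention as Nonparametric Regression.** The closest work is Zuo et al. (2025). Its successor Parallax (Zuo et al., 2026) restates the same separation and replaces the linear solve by a learned affine correction. Ching et al. (2026) and Seo and Kim (2026) obtain minimax rates for higher smoothness with transformers of logarithmic depth that emulate local polynomial regression. Our results concern a single head.

**Local Linear Regression.** The conditional bias and variance are classical (Fan, 1992; Ruppert and Wand, 1994). Seifert and Gasser (1996) showed that the unconditional variance can be infinite and proposed a ridge penalty. Distribution-free rates for kernel averages and least squares estimators appear in Györfi et al. (2002). We combine their covering argument with a leave-one-out leverage argument of the kind used by Forster and Warmuth (2002).

**Regression on Manifolds.** Bickel and Li (2007) and Cheng and Wu (2013) obtain second-order rates in the intrinsic dimension. Wu and Wu (2018) analyze locally linear embedding, whose weights are those of an ambient local linear fit. They found that its limiting operator can be of fourth order, with the uniformly sampled sphere as an example. The cancellation we use is therefore theirs in that case. Their analysis concerns noiseless function values and smooth positive densities on manifolds without boundary. Our contributions are the risk bounds, the gain that survives boundaries and rough densities, and the matching lower bounds.

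### 1.2 Notation

Let $\mathbb S$ be the unit sphere in $\mathbb R^{d+1}$, with $d\ge2$ and surface measure $dy$. Distances are Euclidean. Targets are functions on the ambient space. For $\beta>0$ and $m=\lceil\beta\rceil-1$, the norm $\|f\|_{(\beta)}$ is $\sum_{l\le m}\|\nabla^lf\|_\infty$ plus the $(\beta-m)$-Hölder constant of $\nabla^mf$. Derivatives of functions defined only on $\mathbb S$ are intrinsic. Positive constants $c,C$ may change from line to line and never depend on $n$ or $h$.

## 2 Beyond Second-Order Accuracy

### 2.1 Attention Heads as Local Regression

Let $(X_i,Y_i)_{i=1}^n$ be i.i.d., with $X_i\sim P$ and $Y_i=f(X_i)+\varepsilon_i$. We assume $\mathbb E[\varepsilon_i\mid X_i]=0$ and $\mathbb E[\varepsilon_i^2\mid X_i]=\sigma^2$. The upper bounds need only "$\le\sigma^2$", and the lower bounds assume $\sigma>0$. Values are scalar, since vector values are handled coordinate by coordinate.

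For a query $x$ and a bandwidth $h$, put
$$w(y)=\exp\bigl(-\|y-x\|^2/(2h^2)\bigr),\qquad w_i=w(X_i).$$
On $\mathbb S$ this is the softmax kernel $\exp((x^\top y-1)/h^2)$. Let $V_1$ be the constant functions and $V_2$ the affine functions on the ambient space. Fix $\lambda>0$. For $j\in\{1,2\}$ define
$$\hat f_j(x)=\hat a(x),\qquad \hat a=\arg\min_{a\in V_j}\ \sum_{i=1}^nw_i\bigl(Y_i-a(X_i)\bigr)^2+\lambda\|\nabla a\|^2. \tag{1}$$
Then $\hat f_1$ is Softmax Attention and $\hat f_2$ is LLA. The risk is
$$R(\hat f)=\mathbb E\int(\hat f-f)^2\,dP.$$

**Arbitrary Keys.** We begin by removing the regularity assumptions on the keys. Let $N_P(h)$ be the largest size of an $h$-separated subset of the support of $P$.

**Proposition 2.1.** *Let $P$ be any distribution on the unit ball of $\mathbb R^{d'}$. Let $0<\beta\le j$ and $L=\|f\|_{(\beta)}$. For all $n\ge1$ and $h\in(0,1]$,*
$$R(\hat f_j)\le C\Bigl[(\sigma^2+L^2)\frac{N_P(h)}n+L^2h^{2\beta}\Bigr],$$
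*where $C$ depends only on $d',\beta,\lambda$.*

For keys in a ball of $\mathbb R^d$ or on $\mathbb S$, we have $N_P(h)\le Ch^{-d}$. So LLA attains $n^{-4/(d+4)}$ for every such key distribution when $\|f\|_{(2)}<\infty$.

### 2.2 Learning Behavior with Normalized Keys

**Cancellation of the Leading Bias.** Consider uniform keys on the two-dimensional sphere, and let $t=(1-x^\top y)/h^2$. As $h\to0$, the population softmax weights give $t$ the density $e^{-t}$. The population LLA weights give it the signed density $(2-t)e^{-t}$, whose first moment is zero. This removes the bias of order $h^2$. The cancellation also uses rotational symmetry around the query, so we need to measure how far $P$ is from being locally regular.

**Smoothness of the Key Distribution.** If $P$ has a density $p$ on $\mathbb S$, define the $K$-functionals
$$\kappa_j(h)=\inf_{G\in C^2(\mathbb S),\ G>0}\Bigl\{\|\sqrt p-G\|_{L^2}+h^j\|\nabla^jG\|_{L^2}\Bigr\},\qquad j=1,2.$$
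Otherwise put $\kappa_j(h)=1$. Letting $G$ be a small constant shows that $\kappa_j\le1$. For $\gamma\in[0,2]$, let
$$\mathcal P_\gamma(A)=\bigl\{P:\ \kappa_j(h)\le Ah^{\min\{\gamma,j\}}\text{ for }j=1,2\text{ and all }h\in(0,1]\bigr\}.$$

We call $P$ a *domain distribution* if $p=p_0\mathbf 1_D$, where $D\subset\mathbb S$ is a domain with nonempty $C^2$ boundary and $p_0\in C^1(\overline D)$ is positive. Every distribution satisfies the condition with $\gamma=0$. Domain distributions satisfy it with $\gamma=1/2$ (Lemma C.1). If $\sqrt p\in C^2(\mathbb S)$, it holds with $\gamma=2$.

**Proposition 2.2.** *Let $P$ be any distribution on $\mathbb S$, and let $j\le\beta\le2j$. For all $n\ge1$ and $h\in(0,1]$,*
$$R(\hat f_j)\le C\Bigl[\frac{\sigma^2+\|f\|_{(j)}^2}{nh^d}+\|f\|_{(\beta)}^2\bigl(h^{2\beta}+h^{2j}\kappa_j(h)^2\bigr)\Bigr],$$
*where $C$ depends only on $d,\beta,\lambda$.*

### 2.3 Exact Rates

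Let $\mathcal A_j(h)$ be the class of estimators
$$\hat f(x)=\sum_is_iY_i,\qquad s_i=w_i\,k(X_i),\qquad\sum_is_i=1,$$
where $k\in V_j$ may depend measurably on the query and all the keys, but not on the values. The class $\mathcal A_1(h)$ contains only Softmax Attention. The class $\mathcal A_2(h)$ contains LLA with any key-dependent ridge penalty or inexact linear solve. It also contains Parallax whenever its probe is a function of the query and keys.

**Theorem 2.3.** *Let $\beta>0$, $\gamma\in[0,2]$ and $A\ge A_0(d)$, where $A_0(d)$ is a sufficiently large constant. Put*
$$\alpha_1=\min\{\beta,\,1+\gamma,\,2\},\qquad\alpha_2=\min\{\beta,\,2+\gamma,\,4\}.$$
*Then for $j=1,2$, as $n\to\infty$,*
$$\inf_{h>0}\ \inf_{\hat f\in\mathcal A_j(h)}\ \sup_{P\in\mathcal P_\gamma(A)}\ \sup_{\|f\|_{(\beta)}\le1}R(\hat f)\ \asymp\ n^{-2\alpha_j/(2\alpha_j+d)}.$$
*The estimator $\hat f_j$ attains this rate with $h=n^{-1/(2\alpha_j+d)}$ and any fixed $\lambda>0$.*

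For $\beta\ge4$, the three examples above give the following rates.

| Key distribution | $\gamma$ | Softmax Attention | LLA |
|---|---|---|---|
| Arbitrary | $0$ | $n^{-2/(d+2)}$ | $n^{-4/(d+4)}$ |
| Domain with boundary | $1/2$ | $n^{-3/(d+3)}$ | $n^{-5/(d+5)}$ |
| $\sqrt p\in C^2(\mathbb S)$ | $2$ | $n^{-4/(d+4)}$ | $n^{-8/(d+8)}$ |

When $\beta\le2+\gamma$, the rate of LLA coincides with the minimax rate $n^{-2\beta/(2\beta+d)}$ of Stone (1982).

### 2.4 Separation on Domains with Boundary

The middle row holds for each individual domain distribution.

**Proposition 2.4.** *Fix a domain distribution $P$.*

1. *If $f\in C^2$ and its derivative normal to $\partial D$ within $\mathbb S$ is not identically zero, then $\inf_hR(\hat f_1)\asymp n^{-3/(d+3)}$.*
2. *For every $f\in C^2$, $\inf_hR(\hat f_2)=o(n^{-4/(d+4)})$. This holds more generally for every $P$ with a density.*
3. *For every $\beta\ge5/2$, $\inf_h\sup_{\|f\|_{(\beta)}\le1}R(\hat f_2)\asymp n^{-5/(d+5)}$. The lower bound holds for all of $\mathcal A_2(h)$.*

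**Euclidean Keys.** Consider the setting of Zuo et al. (2025), with a bounded $C^2$ domain in $\mathbb R^d$ and a density that is $C^1$ and positive on its closure. Append the coordinate $(1-\|x\|^2)/2$ to each key and query $x$, and normalize. This gives the inverse stereographic projection
$$\iota(x)=\frac{(2x,\ 1-\|x\|^2)}{1+\|x\|^2}\in\mathbb S.$$
The map is smooth and conformal. Its inverse $y\mapsto y_{1:d}/(1+y_{d+1})$ is smooth near the image of the closed domain. Hence the new keys have a domain distribution, and Hölder smoothness, the condition on the normal derivative and the risk are all preserved. Since the density is bounded above and below, $R$ is comparable to the Lebesgue-integrated risk.

Proposition 2.4 therefore applies. For $C^{5/2}$ targets, one extra key coordinate improves the rate of LLA from $n^{-4/(d+4)}$ to $n^{-5/(d+5)}$.

Propositions 2.1 and 2.2 are proved in Appendices A and B. Theorem 2.3 and Proposition 2.4 are proved in Appendix C.

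## 3 Limitations and Future Directions

**Dimension and Sampling.** The pairs are i.i.d., and the constants may grow exponentially with $d$. The results do not quantify the gain at practical head dimensions and context lengths.

**Bandwidth and Ridge.** The bandwidth is deterministic and shared by all queries. Query-dependent bandwidths and multiple heads lie outside the lower bounds. The upper bounds use a fixed $\lambda$ with the weights in (1). An implementation that rescales the weights by their running maximum must rescale $\lambda$ as well to compute this estimator.

**Higher Degree.** Local cubic regression also reaches fourth order, but it solves a system of size $\Theta(d^3)$ per query, against $\Theta(d)$ for LLA. We do not know whether ambient polynomials of degree $j-1$ on the sphere obey an analogous formula $\min\{\beta,j+\gamma,2j\}$ for $j\ge3$.

## A Appendix: Proof of Proposition 2.1

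Write $z_i=X_i-x$. For an estimator $\sum_is_iY_i$ whose weights depend only on the query and keys, put
$$\mathrm{Bias}_f(x)=\sum_is_if(X_i)-f(x),\qquad\mathrm{MSE}(x)=\mathrm{Bias}_f(x)^2+\sigma^2\|s\|^2.$$
Then $R=\mathbb E\int\mathrm{MSE}\,dP$.

### A.1 Point-wise Error

Equip $V_j$ with the inner product
$$\langle a,a'\rangle=\sum_iw_ia(X_i)a'(X_i)+\lambda\nabla a^\top\nabla a'.$$
Let $k\in V_j$ represent evaluation at $x$, and put $\ell(x)=\langle k,k\rangle=k(x)$. By Cauchy–Schwarz,
$$1/\ell(x)=\min\{\langle a,a\rangle:\ a\in V_j,\ a(x)=1\}. \tag{2}$$
The normal equations of (1) give $\hat f_j(x)=\sum_is_iY_i$ with $s_i=w_ik(X_i)$.

Testing $k$ against the constant $1$ gives $\sum_is_i=1$. Put $\mu=\sum_is_iz_i$. For $j=2$, testing against the coordinates of $y-x$ gives $\mu=-\lambda\nabla k$. Thus
$$\ell=\sum_is_i^2/w_i+\mathbf 1_{\{j=2\}}\|\mu\|^2/\lambda. \tag{3}$$

**Lemma A.1.** *In the setting of Proposition 2.1, let $\|x\|\le1$ and $T=\sum_iw_i\|z_i\|^{2\beta}$. Then*
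$$\mathrm{MSE}(x)\le C\min\{1,\ell(x)\}\,(\sigma^2+L^2+L^2T).$$

*Proof.* Write $f(y)=f(x)+v^\top(y-x)+r(y)$, with $v=\nabla f(x)$ if $\beta>1$ and $v=0$ otherwise. Then $\|v\|\le L$, $|r(y)|\le L\|y-x\|^\beta$, and
$$\mathrm{Bias}_f=v^\top\mu+\sum_is_ir(X_i).$$
By (3) and Cauchy–Schwarz, $\mathrm{Bias}_f^2\le\ell L^2(\lambda+T)$. Also $\|s\|^2\le\ell$, because $w_i\le1$. This proves the bound with the factor $\ell$.

It remains to prove it with the factor $1$. For $j=1$ this is immediate, as $s$ is a probability vector. For $j=2$, put
$$\omega=\sum_iw_i,\qquad\bar z=\sum_iw_iz_i/\omega,\qquad s_i'=s_i-w_i/\omega.$$
Since $k$ is affine and $\sum_is_i=1$, we have $k(x+\bar z)=1/\omega$. Together with $\sum_is_i'=0$, this gives
$$\sum_i\frac{s_i'^2}{w_i}+\frac{\|\mu\|^2}\lambda=\ell-\frac1\omega=k(x)-k(x+\bar z)=\frac{\mu^\top\bar z}\lambda.$$
Hence $\|\mu\|\le\|\bar z\|\le2$ and $\sum_is_i'^2/w_i\le4/\lambda$. Splitting $s_i=w_i/\omega+s_i'$ now gives $\|s\|^2\le2+8/\lambda$ and $|\mathrm{Bias}_f|\le6L+2L\sqrt{T/\lambda}$. ∎

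### A.2 Integral Error

**Lemma A.2.** *Let $Q$ be a measurable subset of the unit ball with diameter at most $2h$. Choose $x_Q\in Q$ and put $M_Q=\int e^{-\|y-x_Q\|/h}dP(y)$. Then*
$$\mathbb E\int_Q\mathrm{MSE}\,dP\le C\bigl[(\sigma^2+L^2)/n+L^2h^{2\beta}M_Q\bigr].$$

*Proof.* Draw an independent query $X_0\sim P$. For $0\le i\le n$, let $\ell_i$ be the value of $\ell$ at the query $X_i$, computed from the other $n$ points. Let $I=\{i:X_i\in Q\}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^I$ onto $\{(a(X_l))_{l\in I}:a\in V_j\}$.

If $i\in I$ and $a(X_i)=1$, Cauchy–Schwarz gives $\sum_{l\in I}a(X_l)^2\ge1/\Pi_{ii}$. Kernel weights between points of $Q$ are at least $e^{-2}$. So (2) gives $1+1/\ell_i\ge e^{-2}/\Pi_{ii}$, and therefore
$$\sum_{i\in I}\min\{1,\ell_i\}\le2e^2\operatorname{tr}\Pi\le2e^2(d'+1).$$

When $X_0\in Q$, the last factor in Lemma A.1 is at most $CU$, where
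$$U=\sigma^2+L^2+L^2h^{2\beta}\sum_{i=0}^ne^{-\|X_i-x_Q\|/h}.$$
The variable $U$ is symmetric in $X_0,\dots,X_n$. By exchangeability,
$$\mathbb E\int_Q\mathrm{MSE}\,dP\le\frac C{n+1}\,\mathbb E\Bigl[U\sum_{i\in I}\min\{1,\ell_i\}\Bigr]\le\frac{C\,\mathbb EU}{n+1}.\qquad∎$$

*Proof of Proposition 2.1.* Take a maximal $h$-separated subset $\{x_Q\}$ of the support, and partition the support into its Voronoi cells. There are at most $N_P(h)$ cells, each of diameter at most $2h$. A volume count gives $\sum_Qe^{-\|y-x_Q\|/h}\le C$ for every $y$, so $\sum_QM_Q\le C$. Sum Lemma A.2 over the cells. ∎

## B Appendix: Proof of Proposition 2.2

Put $L=\|f\|_{(\beta)}$ and $L_j=\|f\|_{(j)}\le CL$. Let $h_0,\eta_0>0$ be small constants depending only on $d$. Proposition 2.1 with exponent $j$ already gives the claim if $\beta=j$, if $h>h_0$, or if $P$ has no density. We exclude these cases.

Fix a positive $G\in C^2(\mathbb S)$ and put
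$$K=\|\sqrt p-G\|_{L^2}+h^j\|\nabla^jG\|_{L^2}.$$
It suffices to prove the bound with $K$ in place of $\kappa_j(h)$. We split the sphere into regular cells, where the bias cancels, and irregular cells, where Lemma A.2 is enough.

**Local Coordinates.** For $x,y\in\mathbb S$, write
$$y-x=hu-h^2t\,x,\qquad u\perp x.$$
Both $u$ and $t$ are affine functions of $y$. On $\mathbb S$,
$$t=\frac{\|y-x\|^2}{2h^2},\qquad w=e^{-t},\qquad\|u\|^2=2t-h^2t^2. \tag{4}$$
We identify $x^\perp$ with $\mathbb R^d$. Let $\psi=1$ if $j=1$, and $\psi=(1,u,t)$ if $j=2$. This is a basis of $V_j$, and $\psi(x)$ is the first standard basis vector $e_0$.

Let $d\nu=h^{-d}w\,dy$. As $h\to0$, every moment of $(u,t)$ under $\nu$ converges to the corresponding moment of $(u,\|u\|^2/2)$ under $e^{-\|u\|^2/2}du$. Hence $\Gamma_0=\int\psi\psi^\top d\nu$ satisfies $cI\preceq\Gamma_0\preceq CI$ for $h\le h_0$.

### B.1 Local Structure of the Key Density

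Let $G_x(y)=G(x)+\mathbf 1_{\{j=2\}}\nabla G(x)^\top(y-x)$, and define
$$E(x)=\int e^{-\|y-x\|/h}\bigl(\sqrt{p(y)}-G_x(y)\bigr)^2dy+\mathbf 1_{\{j=2\}}h^{d+4}\frac{\|\nabla G(x)\|^4}{G(x)^2}.$$

**Lemma B.1.** $\int E(x)\,dx\le Ch^dK^2$.

*Proof.* Split $\sqrt p-G_x=(\sqrt p-G)+(G-G_x)$. The first part contributes at most $Ch^d\|\sqrt p-G\|_{L^2}^2$.

For the second part, write $y=x\cos\vartheta+v\sin\vartheta$, with $v$ a unit tangent vector at $x$. The geodesic flow preserves the measure $dx\,dv$. Taylor's formula along geodesics and Minkowski's inequality therefore give
$$\|G(y)-G_x(y)\|_{L^2(dx\,dv)}\le C\vartheta^j\|\nabla^jG\|_{L^2}.$$
For $j=2$ we also used $|\vartheta-\sin\vartheta|\le\vartheta^2$ and $\|\nabla G\|_{L^2}\le C\|\Delta G\|_{L^2}$, which follows from the spectral gap of $\mathbb S$. Since $\|y-x\|\ge2\vartheta/\pi$ and $dy=\sin^{d-1}\vartheta\,d\vartheta\,dv$, this part contributes at most $Ch^{d+2j}\|\nabla^jG\|_{L^2}^2$.

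The last term of $E$ is controlled by an inequality of the type in Lions and Villani (1995). Integrating the divergence of $\|\nabla G\|^2\nabla G/G$ gives
$$J:=\int\frac{\|\nabla G\|^4}{G^2}=\int\frac{\|\nabla G\|^2\Delta G+2\nabla^2G[\nabla G,\nabla G]}G\le C\|\nabla^2G\|_{L^2}\sqrt J.$$
Thus $J\le C\|\nabla^2G\|_{L^2}^2$. ∎

Partition $\mathbb S$ into the Voronoi cells of a maximal $h$-separated set. There are at most $Ch^{-d}$ cells, each of diameter at most $2h$ and area at least $ch^d$. In each cell $Q$, choose a point $x_Q$ at which $E$ is at most its average over $Q$. Put
$$m_Q=h^dG(x_Q)^2,\qquad\eta_Q=\sqrt{E(x_Q)/m_Q}.$$
By Lemma B.1,
$$\sum_Qm_Q\eta_Q^2\le CK^2. \tag{5}$$
Call $Q$ *regular* if $\eta_Q\le\eta_0$.

**Lemma B.2.** *Every cell satisfies $P(Q)\le e^2M_Q\le Cm_Q(1+\eta_Q^2)$. If $Q$ is regular, $x\in Q$ and $\delta=\eta_Q+h^2$, then in the coordinates at $x$,*
$$p=\bar p\,(1+\zeta^\top u+\varrho).$$
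*Here $\bar p$ is a constant with $\bar ph^d\asymp m_Q$, the vector $\zeta$ satisfies $\|\zeta\|\le C\sqrt\delta$, and $\int(1+t)^l|\varrho|\,d\nu\le C_l\delta$ for every $l\ge0$. If $j=1$, then $\zeta=0$.*

*Proof.* Put $v=(y-x_Q)/h$ and $\xi=\mathbf 1_{\{j=2\}}h\nabla G(x_Q)/G(x_Q)$. By the definition of $E$, we have $\|\xi\|^2\le\eta_Q$ and
$$\sqrt p=G(x_Q)(1+\xi^\top v+\varrho_1),\qquad h^{-d}\int e^{-\|v\|}\varrho_1^2\,dy\le\eta_Q^2.$$
Squaring gives $p=G(x_Q)^2(1+2\xi^\top v+\varrho_2)$, where $\varrho_2=2\varrho_1+(\xi^\top v+\varrho_1)^2$. By Cauchy–Schwarz,
$$h^{-d}\int e^{-\|v\|}|\varrho_2|\,dy\le C(\eta_Q+\eta_Q^2).$$
This proves the first claim.

For the second, substitute $v=(x-x_Q)/h+u-htx$. Put $\bar p=G(x_Q)^2\bigl(1+2\xi^\top(x-x_Q)/h\bigr)$, which is comparable to $G(x_Q)^2$ when $\eta_0$ is small. The term $2\xi^\top u$ defines $\zeta$.

Since $\xi\perp x_Q$, we have $|\xi^\top x|\le2h\|\xi\|$. So the term $2ht\,\xi^\top x$ is $O(h^2t)$, and we include it in $\varrho$ together with $\varrho_2$. The moment bound follows from $(1+t)^le^{-t}\le C_le^{-\|v\|}$. ∎

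### B.2 Point-wise Error on Regular Cells

Fix $x$ in a regular cell $Q$, and put $\Gamma=\int\psi\psi^\top(p/\bar p)\,d\nu$. By Lemma B.2,
$$\Gamma=\Gamma_0+\Gamma_1+O(\delta),\qquad\Gamma_1=\int\psi\psi^\top(\zeta^\top u)\,d\nu=O(\sqrt\delta).$$
For small $h_0,\eta_0$, it follows that $cI\preceq\Gamma\preceq CI$. Define the population kernel and its bias by
$$\mathcal K=(e_0^\top\Gamma^{-1}\psi)\,p/\bar p,\qquad b(x)=\int\mathcal Kf\,d\nu-f(x).$$
By construction, $\int\mathcal Ka\,d\nu=a(x)$ for all $a\in V_j$.

**Lemma B.3.** $|b(x)|\le CL(h^j\eta_Q+h^\beta)$.

*Proof.* *Step 1: the kernel.* We have
$$\Gamma^{-1}=\Gamma_0^{-1}-\Gamma_0^{-1}\Gamma_1\Gamma_0^{-1}+O(\delta).$$
The measure $\nu$ is invariant under orthogonal transformations of $u$. So $\Gamma_0$ is block diagonal for the splitting into $(1,t)$ and $u$, and $\Gamma_1$ is block off-diagonal.

Consequently $e_0^\top\Gamma^{-1}\psi=k_0+k_1+k_2$. Here $k_0$ depends only on $t$ and has bounded coefficients, $k_1$ is linear in $u$ with coefficients $O(\sqrt\delta)$, and $k_2$ has coefficients $O(\delta)$. Put
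$$\mathcal K_0=k_0,\qquad\mathcal K_1=k_1+k_0\,\zeta^\top u,\qquad\mathcal K_2=\mathcal K-\mathcal K_0-\mathcal K_1.$$
Then $\mathcal K_0$ is radial, $\mathcal K_1$ is odd in $u$, and
$$\int(1+t)^3|\mathcal K_l|\,d\nu\le C\delta^{l/2},\qquad l=0,1,2. \tag{6}$$
If $j=1$, then $\mathcal K_1=0$.

*Step 2: the case $j=1$.* Taylor's formula gives
$$f=f(x)+h\nabla f(x)^\top u+O\bigl(Lh^\beta(1+t)\bigr).$$
The linear term integrates to zero against $\mathcal K_0$. By (6), $|b|\le CL(h\delta+h^\beta)$.

*Step 3: the case $j=2$.* On $x^\perp$, decompose $\frac12\nabla^2f(x)[u,u]=u^\top Hu+c_f\|u\|^2$ with $\operatorname{tr}H=0$. By (4), $h^2\|u\|^2$ differs from the affine function $2h^2t$ by $h^4t^2$. Substituting $y-x=hu-h^2tx$ into Taylor's formula gives
$$f=a+h^2u^\top Hu+h^3F+O\bigl(Lh^\beta(1+t)^3\bigr),$$
where $a\in V_2$, $a(x)=f(x)$, and
$$F=-t\,\nabla^2f(x)[u,x]+\tfrac16\nabla^3f(x)[u,u,u].$$
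The cubic term is omitted when $\beta\le3$.

The function $u^\top Hu$ integrates to zero against $\mathcal K_0$ because $H$ is traceless, and against $\mathcal K_1$ by parity. The function $F$ is odd in $u$, so it integrates to zero against $\mathcal K_0$. By (6) and $h\le\sqrt\delta$,
$$|b|\le CL(h^2\delta+h^3\sqrt\delta+h^\beta)\le CL(h^2\delta+h^\beta).$$

In both cases, $h^j\delta=h^j\eta_Q+h^{j+2}$ and $j+2\ge\beta$. ∎

**Lemma B.4.** $\mathbb E\,\mathrm{MSE}(x)\le Cb(x)^2+C(\sigma^2+L_j^2)/(nm_Q)$.

*Proof.* Put $N=n\bar ph^d\asymp nm_Q$. The matrix $\sum_iw_i\psi(X_i)\psi(X_i)^\top$ has mean $N\Gamma$. Each entry is a sum of independent terms bounded by $C$, with total variance at most $CN$. By Bernstein's inequality, the event $\mathcal E$ that this matrix dominates $N\Gamma/2$ satisfies $\Pr(\mathcal E^c)\le Ce^{-cN}$.

Off $\mathcal E$, we use Lemma A.1 with exponent $j$. Since $\mathbb ET^2\le C(N+N^2)$, Cauchy–Schwarz gives
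$$\mathbb E[\mathrm{MSE}\,\mathbf 1_{\mathcal E^c}]\le C(\sigma^2+L_j^2)(1+N)e^{-cN}\le C(\sigma^2+L_j^2)/N.$$

On $\mathcal E$, the Gram matrix of $\langle\cdot,\cdot\rangle$ in the basis $\psi$ dominates $cNI$. So the coefficients of $k$ have norm at most $C/N$, and $\ell\le C/N$. By (3), the variance is at most $C\sigma^2/N$.

For the bias, let $r$ be the remainder of the Taylor expansion of $f$ of degree $j-1$ at $x$. Then $|r|\le CL_jh^j(1+t)$. Put
$$\theta=\Gamma^{-1}\int\psi\,r\,(p/\bar p)\,d\nu,\qquad r^*=r-\theta^\top\psi,\qquad a^*=f-r^*\in V_j.$$
We have $\|\theta\|\le CL_jh^j$, $\int w\psi r^*dP=0$, and $a^*(x)=f(x)+b(x)$. Therefore
$$\mathrm{Bias}_f=b(x)+\mu^\top\nabla a^*+\sum_is_ir^*(X_i).$$

If $j=1$, the middle term vanishes. If $j=2$, the gradients of the entries of $\psi$ are $O(h^{-2})$, so $\|\nabla a^*\|\le CL_2$. By (3), the square of the middle term is then at most $CL_2^2\lambda/N$ on $\mathcal E$.

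On $\mathcal E$, the last term is at most $CN^{-1}\|\sum_iw_i\psi(X_i)r^*(X_i)\|$ in absolute value. The summands are independent and centered, so this bound has second moment at most $CL_j^2h^{2j}/N$. ∎

### B.3 Integral Error

On a regular cell, $P(Q)\le Cm_Q$. Lemmas B.3 and B.4 then give
$$\mathbb E\int_Q\mathrm{MSE}\,dP\le C\Bigl[\frac{\sigma^2+L_j^2}n+L^2h^{2j}m_Q\eta_Q^2+L^2h^{2\beta}P(Q)\Bigr].$$
On any other cell, $M_Q\le Cm_Q\eta_Q^2$ by Lemma B.2, so Lemma A.2 with exponent $j$ gives the same bound. Sum over the $O(h^{-d})$ cells, apply (5), and take the infimum over $G$. This proves Proposition 2.2. ∎

## C Appendix: Proofs of Theorem 2.3 and Proposition 2.4

### C.1 Two Families of Key Distributions

Fix a smooth nonzero function $g_0\ge0$ on $\mathbb S$, supported in $\{y_1<-1/2\}$. Fix a smooth function $\chi$ on $\mathbb R$ that is positive on $(0,1)$ and zero elsewhere. For $h\le1/2$, define the *band distribution* $P_{h,\gamma}$ by
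$$\sqrt{p(y)}=Z^{-1}\bigl(g_0(y)+h^{\gamma-1/2}\chi(y_1/h)\bigr).$$
The normalizing constant satisfies $Z\asymp1$.

**Lemma C.1.** *The uniform distribution and every $P_{h,\gamma}$ belong to $\mathcal P_\gamma(A_0)$, for a constant $A_0(d)$. Every domain distribution belongs to $\mathcal P_{1/2}(A)$ for some $A$.*

*Proof.* We may use nonnegative $G$ in the definition of $\kappa_j$, by adding a constant that tends to zero. For the uniform distribution, $\kappa_j=0$.

For the band, consider a scale $h'\le1$. If $h'\ge h$, take $G=g_0/Z$, which gives $\kappa_j(h')\le C(h^\gamma+h'^j)$. If $h'<h$, take $G=\sqrt p$, which gives $\kappa_j(h')\le Ch'^j(1+h^{\gamma-j})$. Both bounds are at most $Ch'^{\min\{\gamma,j\}}$.

For a domain, let $G$ be the average of $\sqrt p$ against a smooth radial bump of radius $h$. At each point, $|\sqrt p-G|+h^j\|\nabla^jG\|$ is at most $C$ times the oscillation of $\sqrt p$ within distance $h$. This oscillation is $O(1)$ on a neighborhood of $\partial D$ of area $O(h)$, and $O(h)$ elsewhere. Hence $\kappa_j(h)\le C\sqrt h$. ∎

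### C.2 Point-wise Lower Bounds

Fix any estimator in $\mathcal A_j(h)$. Let $B(x)$ be the largest value of $|\mathrm{Bias}_q(x)|$ over monomials $q$ in $y$ of degree at most $j$. A polynomial $q$ of degree at most $j$, with coefficients bounded by $\Lambda$, then satisfies $|\mathrm{Bias}_q(x)|\le C\Lambda B(x)$.

The monomials have finite Hölder norms of every order after a smooth cutoff away from $\mathbb S$. So for every $\beta$,
$$\sup_{\|f\|_{(\beta)}\le1}R(\hat f)\ge c\,\mathbb E\int\bigl(B(x)^2+\|s\|^2\bigr)\,dP(x). \tag{7}$$

**Lemma C.2 (Interior).** *Let $P$ be uniform or a domain distribution. There are a constant $C_1$ and a cap of positive $P$-measure such that, for large $n$ and all $x$ in the cap,*
$$\mathbb E\|s\|^2\ge c\min\{1,(nh^d)^{-1}\}\quad\text{for all }h>0,$$
$$\mathbb EB(x)^2\ge c\min\{h,1\}^{4j}\quad\text{for all }h\ge C_1n^{-1/d}.$$

*Proof.* Choose a cap of small radius $2\rho_0$ on which $p$ is bounded above and below. Let $x$ lie in the concentric cap of radius $\rho_0$. Let $\rho$ be the point of $[C_1n^{-1/d},\rho_0]$ nearest to $h$, and put $N=n\rho^d$. In this proof, $\psi$ is built at scale $\rho$ instead of $h$. Write $\psi_i=\psi(X_i)$ and $k=\theta^\top\psi$.

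With probability at least $1/2$,
$$\sum_{\rho/2\le\|z_i\|\le\rho}\psi_i\psi_i^\top\succeq cNI,\qquad\sum_ie^{-\|z_i\|^2/(2\rho^2)}\|\psi_i\|\le CN. \tag{8}$$
Indeed, the functions $1,u,\|u\|^2$ are linearly independent on an annulus, so the first sum has mean $\succeq2cNI$ when $\rho_0$ is small. Its entries have variance $O(N)$, and $N\ge C_1^d$, so Chebyshev's inequality applies for large $C_1$. The second sum has mean $O(N)$, so Markov's inequality applies. We work on the event (8).

*Variance.* If $h>\rho_0$, use $\|s\|^2\ge1/n$. Otherwise $h\le\rho$. Put $w_*=e^{-\rho^2/(2h^2)}$. The first part of (8) gives $\|s\|^2\ge cw_*^2N\|\theta\|^2$.

By the second part, at most $CN$ keys have $\|z_i\|\le\rho$. The remaining keys satisfy $w_i\le Cw_*e^{-\|z_i\|^2/(2\rho^2)}$. Therefore
$$1=\sum_is_i\le C\sqrt N\|s\|+Cw_*N\|\theta\|\le C\sqrt N\|s\|.$$
This gives the variance bound, since $N=\max\{C_1^d,nh^d\}$.

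*Bias.* Now $h\ge\rho$. The polynomial $q(y)=k(y)(1-x^\top y)$ has degree at most $j$ and vanishes at $x$. Its coefficients are $O(\|\theta\|\rho^{-2(j-1)})$. By (8),
$$\mathrm{Bias}_q(x)=\tfrac12\sum_iw_ik(X_i)^2\|z_i\|^2\ge c\rho^2N\|\theta\|^2.$$
Thus $B(x)\ge c\rho^{2j}N\|\theta\|$.

We also have $1=\sum_iw_ik(X_i)\le CN\|\theta\|$. This follows from (8) if $\rho=h$, and from $N\asymp n$ if $\rho=\rho_0$. Hence $B(x)\ge c\rho^{2j}$. ∎

**Lemma C.3 (Boundary).** *Let $P$ be either $P_{h,\gamma}$ with $\varphi(y)=y_1$, or a fixed domain distribution with $\gamma=1/2$ and $\varphi(y)=\operatorname{dist}(y,\mathbb S\setminus D)$. There is $\tau>0$ such that, whenever $h\le\tau$ and $nh^{d+2\gamma-1}\ge1/\tau$,*
$$\mathbb EB(x)^2\ge ch^{2j}\quad\text{for all $x$ with }0<\varphi(x)<\tau h.$$
*In particular, $\mathbb E\int B^2\,dP\ge ch^{2j+2\gamma}$.*

*Proof.* The layer $\{0<\varphi<\tau h\}$ has mass at least $c_\tau h^{2\gamma}$, so the last assertion follows from the first.

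Consider any sequence with $h\to0$, $N:=nh^{d+2\gamma-1}\to\infty$ and $0<\varphi(x)/h\to0$. We show that $B(x)\ge ch^j$ with probability tending to one, with $c$ independent of the sequence and the estimator. The existence of $\tau$ then follows by contradiction.

*Step 1: the local limit.* Choose tangent coordinates with $u_1$ along $\nabla\varphi(x)$. Divide the density by $p_0(x)$ for a domain, or by $Z^{-2}h^{2\gamma-1}$ for a band. In the coordinates $u$, the result is bounded near $x$ and converges almost everywhere to $\mathbf 1_{\{u_1>0\}}$ or $\chi(u_1)^2$, respectively. Points at a fixed distance from $x$ have exponentially small weight.

For each polynomial $F$, the mean of $N^{-1}\sum_iw_iF(u(X_i),t(X_i))$, divided by $p_0(x)$ or $Z^{-2}$, therefore converges by dominated convergence. Its variance is $O(1/N)$.

Hence the softmax-weighted sample moments of $(u,t)$ converge in probability to the moments of $(U,\|U\|^2/2)$. Here the coordinates of $U$ are independent, $U_2,\dots,U_d$ are standard normal, and $U_1>0$ has a density.

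*Step 2: the case $j=1$.* The affine function $q=hu_1$ has bounded coefficients, and $\mathrm{Bias}_q(x)/h\to\mathbb EU_1>0$ in probability.

*Step 3: the case $j=2$.* Let $\phi$ be the monic quadratic with $\mathbb E\phi(U_1)=\mathbb E[U_1\phi(U_1)]=0$. As an orthogonal polynomial for a density on $(0,\infty)$, it has two positive roots. So $\phi(0)>0$. Put
$$q_0(u)=\frac{\phi(u_1)}{\mathbb E\phi(U_1)^2}-\frac{u_2^2-1}2.$$
Then $q_0(0)>1/2$. By independence,
$$\mathbb Eq_0(U)=0,\qquad\mathbb E[q_0(U)U]=0,\qquad\mathbb E\bigl[q_0(U)\|U\|^2\bigr]=1-1=0.$$

Let $\hat\theta^\top\psi$ be the unpenalized least squares fit to $q_0$ on the keys, with weights $w_i$. The limiting Gram matrix is invertible, so these identities give $\hat\theta\to0$ in probability.

With probability tending to one, $q=h^2(q_0-\hat\theta^\top\psi)$ is thus a quadratic polynomial in $y$ with bounded coefficients and $q(x)\ge h^2/2$. The normal equations give $\sum_iw_ik(X_i)q(X_i)=0$ for every $k\in V_2$. So $|\mathrm{Bias}_q(x)|\ge h^2/2$, and $B(x)\ge ch^2$. ∎

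### C.3 Integral Lower Bound from Target Smoothness

We include the standard bump argument for completeness.

**Lemma C.4.** *For uniform $P$ and large $n$, every estimator in $\mathcal A_j(h)$ satisfies $\sup_{\|f\|_{(\beta)}\le1}R\ge cn^{-2\beta/(2\beta+d)}$.*

*Proof.* Put $\rho=n^{-1/(2\beta+d)}$. Take a $5\rho$-separated set of at least $c\rho^{-d}$ points $x_l\in\mathbb S$. Let $f_l$ be a rescaled smooth bump, equal to $c_1\rho^\beta$ within distance $\rho$ of $x_l$ and zero beyond distance $2\rho$. For small $c_1$, every sum $\sum_l\pm f_l$ has norm at most one.

Let $\|x-x_l\|\le\rho$. Averaged over independent signs, $\mathrm{MSE}(x)$ is at least
$$\mathrm{Bias}_{f_l}(x)^2+\sigma^2\|s\|^2\ge\frac{f_l(x)^2}{1+\sigma^{-2}\sum_if_l(X_i)^2},$$
where we used Cauchy–Schwarz. The denominator has mean at most $1+Cn\rho^{2\beta+d}\le C$. Jensen's inequality gives the lower bound $c\rho^{2\beta}$, on a set of queries of measure at least $c$. ∎

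### C.4 Proof of Theorem 2.3

*Upper bound.* Apply Proposition 2.1 if $\beta\le j$. Otherwise apply Proposition 2.2 with exponent $\min\{\beta,2j\}$. In both cases,
$$R(\hat f_j)\le C\bigl((nh^d)^{-1}+h^{2\alpha_j}\bigr)$$
uniformly over the class. The stated bandwidth balances the two terms.

*Lower bound.* Put $\alpha=\min\{j+\gamma,2j\}$ and $h_n=n^{-1/(2\alpha+d)}$. By Lemma C.4, it suffices to prove the lower bound $ch_n^{2\alpha}$ for every $h$. We use (7) and Lemma C.1. Note that $h_n\ge C_1n^{-1/d}$ for large $n$.

1. If $h\le h_n$, take $P$ uniform. The variance bound of Lemma C.2 gives $c/(nh_n^d)=ch_n^{2\alpha}$.
2. If $h>h_n$ and either $\gamma\ge j$ or $h>\tau$, take $P$ uniform. The bias bound of Lemma C.2 gives $c\min\{h,1\}^{4j}\ge ch_n^{2\alpha}$.
3. If $h_n<h\le\tau$ and $\gamma<j$, take $P=P_{h,\gamma}$. Here $nh^{d+2\gamma-1}\ge h_n^{-2j-1}\to\infty$. Lemma C.3 gives $ch^{2j+2\gamma}\ge ch_n^{2\alpha}$. ∎

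### C.5 Proof of Proposition 2.4

*Part 3.* The upper bound follows from Proposition 2.2 and Lemma C.1. For the lower bound, Lemmas C.2 and C.3 both apply to the given $P$. So the three cases above hold for this single distribution, with $j=2$ and $\gamma=1/2$.

*Part 1.* The upper bound again follows from Proposition 2.2 and Lemma C.1. For the lower bound, put $h_n=n^{-1/(d+3)}$. If $h\le h_n$, use the variance bound of Lemma C.2.

Next, choose an open piece of $\partial D$ on which the normal derivative is bounded away from zero in absolute value. Taylor's formula gives
$$\mathrm{Bias}_f(x)/h=\nabla f(x)^\top\sum_is_iu(X_i)+O\Bigl(h\sum_is_it(X_i)\Bigr).$$
Along the sequences in Lemma C.3, Step 1 shows that this equals the normal derivative times $\mathbb EU_1$, up to $o_P(1)$. For small $\tau$ and $h_n<h\le\tau$, the expected squared bias is therefore at least $ch^2$ on the layer over the chosen piece. This layer has mass at least $ch$, so $R\ge ch^3\ge ch_n^3$.

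Finally, let $h>\tau$ and put $\bar f_h(x)=\int wf\,dP/\int w\,dP$. This function is continuous in $(x,1/h)\in\mathbb S\times[0,1/\tau]$. Since $f$ is not constant on $D$, we have $\bar f_h<f$ at a maximizer of $f$ on $\overline D$. By compactness, $\int(\bar f_h-f)^2dP\ge c$ uniformly in $h$. The weights are bounded below, so $\mathrm{Bias}_f$ differs from $\bar f_h-f$ by $O(n^{-1/2})$ in root mean square. Thus $R\ge c$ for large $n$.

*Part 2.* If $P$ has a density, then $\kappa_2(h)\to0$, because positive smooth functions approximate $\sqrt p$ in $L^2$. We may assume that $f$ has compact support. Given $\epsilon\in(0,1)$, mollification gives a smooth $f_\epsilon$ with $\|f-f_\epsilon\|_{(2)}\le\epsilon$.

The estimator is linear in the values. Apply Proposition 2.2 to $f_\epsilon$ with $\beta=4$, and to $f-f_\epsilon$ with $\beta=2$ and no noise. For $h=\Lambda n^{-1/(d+4)}$, this gives
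$$\limsup_{n\to\infty}\,n^{4/(d+4)}R(\hat f_2)\le C\bigl(\Lambda^{-d}+\epsilon^2\Lambda^4\bigr),$$
with $C$ independent of $\epsilon$ and $\Lambda$. Let $\epsilon\to0$ and then $\Lambda\to\infty$. ∎
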